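# The worst-case cost of lower bound lifting for the planar $p$-center problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $p$-center problem asks for $p$ out of $n$ points that minimize the largest distance from a point to its nearest chosen point. The branch-and-cut algorithm of Gaar and Sinnl repeatedly uses its current lower bound to lift its cuts. This process converges to the fractional set cover bound.

We determine the worst-case cost of reaching this bound with lifted cuts and branching on single variables, for arbitrary separation and branching rules. Other cuts and presolve are not part of our model. If bounds are rounded up to the next occurring distance, then $\Theta(n^2)$ linear programs are needed in the worst case, and so are $\Theta(n^3)$ cuts unless the tree has $2^{\Omega(\sqrt n)}$ nodes. If bounds are rounded up to the next integer, as in the published implementation, then the worst case over planar instances with coordinates of $O(\sqrt n)$ bits is $2^{\Theta(\sqrt n)}$ linear programs. With integer rounding and no branching, $\Omega(1.27^n)$ rounds can be necessary for $p=2$ and coordinates of $O(n)$ bits. All our lower bounds hold on planar instances for which the fractional set cover bound equals the optimum.

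## 1 Introduction

The *(vertex) $p$-center problem* (pCP) is one of the basic models of location science. We are given a set $V$ of $n$ points, each of which is both a customer and a potential facility, and an integer $1\le p\le n$. The distances $d_{ij}=d_{ji}$ are nonnegative integers with $d_{ii}=0$. The task is to compute
$$OPT=\min_{S\subseteq V,\ |S|=p}\ \max_{i\in V}\ \min_{j\in S}d_{ij}.$$
We write $D$ for the set of all distances. An instance is *planar* if $V\subset\mathbb Z^2$ and $d_{ij}$ is the Euclidean distance rounded down. This is the format of the large instances of Gaar and Sinnl (2022).

Their formulation minimizes $z$ over binary vectors $y$ with $\sum_jy_j=p$. Given a lower bound $t$ on $z$, it uses the inequalities
$$z\ \ge\ s-\sum_{j'\in V}\bigl(s-\max\{t,d_{ij'}\}\bigr)^+\,y_{j'},\qquad s=\max\{t,d_{ij}\},\quad i,j\in V, \tag{L-OPT}$$
where $a^+=\max\{a,0\}$. We call such an inequality a *cut of level $t$ for customer $i$*. Solving the linear programming (LP) relaxation gives a new lower bound, which is rounded up and becomes the next level.

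The limit of this process has a simple description. Let $B(i,r)=\{j:d_{ij}\le r\}$ and $y(U)=\sum_{j\in U}y_j$. A *fractional cover of radius $r$* is a vector $y\in[0,1]^V$ with $y(B(i,r))\ge1$ for all $i$. Let $\tau(r)$ be the minimum of $y(V)$ over these covers. Gaar and Sinnl prove that the limit is
$$LB^{\#}=\min\{r\in D:\tau(r)\le p\}.$$

Their convergence proof rounds each bound up to the next element of $D$, so there are $O(n^2)$ rounds. Their implementation, which avoids storing the distances, rounds up to the next integer. We ask whether the quadratic bound can be improved, what the simpler rounding costs, and how much branching can help.

### 1.1 Contribution and outline

We consider all branch-and-cut (B&C) trees that use the cuts (L-OPT) and branch on single variables. Our results are as follows.

- **Rounding to the next distance.** There are planar instances with polynomially bounded coordinates on which every tree solves $\Omega(n^2)$ LPs. Every tree also contains $\Omega(n^3)$ distinct cuts, unless it has $2^{\Omega(\sqrt n)}$ nodes (Theorem 9). Both polynomial bounds are tight. For comparison, the complete formulation at any one level has only $O(n^2)$ constraints.
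- **Rounding to the next integer.** There are planar instances with coordinates of $O(\sqrt n)$ bits on which every tree solves $2^{\Omega(\sqrt n)}$ LPs (Theorem 10). On every planar instance, $2^{O(\sqrt n)}(1+\ln LB^{\#})$ LPs suffice to reach $LB^{\#}$ (Theorem 12).
- **Two centers, no branching.** On planar instances with $p=2$, the two rounding rules can need $\Omega(n^2)$ and $\Omega(1.27^n)$ rounds, respectively. The second bound uses coordinates of $O(n)$ bits (Theorem 15).

All our hard instances satisfy $LB^{\#}=OPT$, so an integrality gap plays no role. What makes them hard is that $\tau(LB^{\#}-1)$ exceeds $p$ by a very small amount.

Section 2 defines the model. Section 3 proves the lower bounds for B&C, and Section 4 proves the matching upper bound. Section 5 treats $p=2$, and Section 6 concludes.

### 1.2 Literature review

The bound $LB^{\#}$ is due to Elloumi et al. (2004), who compute it by binary search with $O(\log n)$ set cover LPs. Our lower bounds therefore concern lifting as a method and say nothing about the difficulty of computing $LB^{\#}$. Ales and Elloumi (2018) alternate between solving an LP and raising all smaller distances to its rounded value. Gaar and Sinnl (2022) introduce (L-OPT), identify the limit, and show that one cut per customer and round is enough. Gaar and Sinnl (2023) and Gaar et al. (2026) extend the method to variants of the pCP. Ales et al. (2024) compare it computationally with set-cover-based algorithms. We know of no published lower bound on the number of rounds or cuts needed to reach $LB^{\#}$.

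Slow convergence is a known feature of bound propagation (Bordeaux et al., 2011), and $0/1$ matrices can be very badly conditioned (Alon and Vũ, 1997). Lower bounds for branch-and-bound go back to Jeroslow (1974). Ahn et al. (1988) prove such bounds for the $p$-median problem, and Dey et al. (2023) for general disjunctions. These bounds rely on a gap between the relaxation and the integer problem.

We use several known ideas. The board in Section 3 is a mutilated chessboard, whose proof complexity was studied by Dantchev and Riis (2001) and Alekhnovich (2004). Our adversary argument is a Prover–Delayer game in the sense of Pudlák and Impagliazzo (2000). Replacing edges by paths of period three is a standard device for domination in unit disk graphs (Clark et al., 1990). Section 4 uses the separator theorem of de Berg et al. (2020).

## 2 Certificates based on lifted cuts

We first describe the trees that we consider and then collect three basic facts. Throughout, we assume $LB^{\#}\ge1$.

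### 2.1 The model

Let $Z=D$ or $Z=\mathbb Z$. The *bound* of an LP is the smallest element of $Z$ that is at least its optimal value. It is $\infty$ if there is no such element or if the LP is infeasible.

**Definition 1.** A *$Z$-certificate* is a finite rooted tree with an LP at each node. The LP at the root is
$$\min\{z:\ y(V)=p,\ 0\le y\le1,\ z\ge0\}.$$
Children inherit the constraints of their parent. Every inner node performs one of the following steps.

1. A *lifting round*: there is one child. It receives any number of cuts whose levels are nonnegative integers not exceeding the bound of the node.
2. A *branching*: there are two children. They receive $y_j=0$ and $y_j=1$ for some $j$, or $z\le a$ and $z\ge a'$ for consecutive elements $a<a'$ of $Z$.

Every leaf must have bound at least $LB^{\#}$.

The number of nodes is thus the number of LPs solved. As in the implementation of Gaar and Sinnl, cuts may use the local bound of a subtree. A cut may also appear in several subtrees. We do not model the deletion of cuts, since it only weakens the LPs. If $LB^{\#}=OPT$, an algorithm restricted to these steps must build a certificate even when it is given an optimal solution.

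### 2.2 Basic properties

The first fact is due to Gaar and Sinnl (2022). We include the short argument.

**Observation 2.** *Every instance has a $D$-certificate without branching that has $O(n^2)$ nodes and $O(n^3)$ cuts.*

*Proof.* Let the current bound be $t<LB^{\#}$. For each customer $i$ with $B(i,t)\ne V$, add the cut of level $t$ in which $s$ is the smallest distance from $i$ above $t$. This cut reads $z\ge s-(s-t)\,y(B(i,t))$. A solution with $z\le t$ would be a fractional cover of radius $t$ and value $p$, which does not exist. So the bound increases, and this happens at most $|D|$ times. ∎

The next lemma limits the strength of a cut for a customer that is almost covered.

**Lemma 3.** *Let $y\ge0$, $r\le r'$ and $0\le\varepsilon\le1$. Suppose that $y(B(i,r))\ge1-\varepsilon$ and $y(B(i,r'))\ge1$. Then, at $y$, the right-hand side of every cut of level $t$ for customer $i$ is at most*
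$$(1-\varepsilon)\max\{t,r\}+\varepsilon\max\{t,r'\}.$$

*Proof.* Choose $0\le x\le y$ with $x(V)=x(B(i,r'))=1$ and $x(B(i,r))\ge1-\varepsilon$. The right-hand side is at most
$$s-\sum_j(s-\max\{t,d_{ij}\})\,x_j=\sum_j\max\{t,d_{ij}\}\,x_j,$$
which is at most the claimed value. ∎

Conversely, lifting is fast when covering needs noticeably more than $p$ facilities. For a set $A$ of fixings of $y$-variables, let $\tau_A$ be the minimum of $y(V)$ over the fractional covers of radius $LB^{\#}-1$ that respect $A$. Put $\tau_A=\infty$ if there is no such cover. We always have $\tau_A\ge\tau_\emptyset>p$.

**Lemma 4.** *Suppose that the fixings $A$ of a node satisfy $\tau_A\ge p+\gamma$ with $0<\gamma\le1$. Then, for $Z=\mathbb Z$, its bound can be raised to at least $LB^{\#}$ in at most $1+(n/\gamma)\ln LB^{\#}$ lifting rounds.*

*Proof.* Write $R=LB^{\#}$, and let $y\in[0,1]^V$ respect $A$ with $y(V)=p$. We claim that some customer $i$ has $y(B(i,R-1))\le1-\gamma/n$.

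Suppose not. Go through the customers, and whenever one has coverage below $1$, raise a positive variable in its ball until the coverage is $1$. This variable lies strictly between $0$ and $1$, so it is not fixed, and it stays at most $1$. The total increase is less than $\gamma$, which contradicts $\tau_A\ge p+\gamma$.

For this customer $i$, let $s$ be its smallest distance that is at least $R$. It exists because $y(V)\ge1$. For a level $t<R$, the corresponding cut gives
$$z\ \ge\ s-(s-t)(1-\gamma/n)\ \ge\ t+(\gamma/n)(R-t).$$
Adding all cuts at the current bound therefore multiplies the gap to $R$ by at most $1-\gamma/n$. After more than $(n/\gamma)\ln R$ rounds the gap is below $1$, and it is an integer. ∎

## 3 Lower bounds for branch-and-cut

By Lemma 4, a hard instance must keep $\tau_A$ very close to $p$ at many nodes, whichever variables are chosen for branching. We build a set system with such a property in Sections 3.1 and 3.2, realize it in the plane in Section 3.3, and count nodes and cuts in Section 3.4. Fix an integer $h\ge16$ and let
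$$g=3h+2,\qquad K=h+4,\qquad \varepsilon=2^{-K}.$$

### 3.1 A set system

The system consists of a board and of chains along its right side. A domino tiling of the board leaves one element over. Any chain can absorb this element fractionally, by halving it $K$ times, at an extra cost of $\varepsilon$.

**The board.** The *board elements* are the points $(u,v)\in\{1,\dots,2g\}^2$. Such an element is *light*, with weight $\varepsilon$, if $u+v$ is odd. Otherwise it is *heavy*, with weight $1-\varepsilon$. Any two board elements at distance $1$ form a set, called a *domino*. We divide the board into the $g^2$ *blocks*
$$Q(u,v)=\{2u-1,2u\}\times\{2v-1,2v\},\qquad 1\le u,v\le g.$$
Each side of a block has one light and one heavy element. Inside a block, any light and any heavy element form a domino.

**The chains.** To each block $Q(g,v)$ we attach its own chain of $K$ stages. Stage $k$ has elements $a_k,b_k,c_k,e_k,f_k$ of weight $2^{k-1}\varepsilon$ and elements $\bar a_k,\bar b_k,\bar c_k,\bar e_k$ of weight $1-2^{k-1}\varepsilon$. All of them are new, except that $\bar e_1$ is the board element $(2g,2v)$. Stage $k$ has the following sets:

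- the *rungs* $\{a_k,\bar a_k\}$, $\{b_k,\bar b_k\}$, $\{c_k,\bar c_k\}$;
- the *rails* $\{\bar a_k,b_k\}$, $\{a_k,\bar b_k\}$, $\{b_k,\bar c_k\}$, $\{\bar b_k,c_k\}$;
- the *links* $\{\bar c_k,f_k\}$, $\{e_k,\bar e_k\}$;
- $T_k=\{a_k,c_k,\bar a_{k+1}\}$ and $T'_k=\{e_k,f_k,\bar e_{k+1}\}$, where the third element is omitted for $k=K$.

The chain also contains $T_0=\{(2g,2v-1),\bar a_1\}$. We regard the chain as part of $Q(g,v)$ and call the result an *end block*. Since $2^{K-1}\varepsilon=1/2$, every set of the system has weight exactly $1$.

A *fractional partition* of a collection of elements assigns values $x_S\ge0$ to the sets contained in it, so that each of its elements is covered with total value $1$. A *partition* is a binary fractional partition.

**Lemma 5.**

*(i) For every set $S$, the union of the one or two blocks met by $S$ has a partition that uses $S$ and a partition that does not.*

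*(ii) An end block without one of its two heavy board elements has a fractional partition.*

*Proof.* (i) A *basic* partition of a block consists of two parallel dominoes and, in an end block, all rungs and all sets $T'_k$. The choice between horizontal and vertical dominoes settles the dominoes inside a block.

The middle rung $\{b_k,\bar b_k\}$ and either other rung of the same stage can be exchanged for the two rails on the same four elements. This settles the rungs and rails.

An end block is also partitioned by its left vertical domino, the sets $T_0,\dots,T_K$, all middle rungs and all links. This settles the remaining sets inside a block.

Finally, two adjacent blocks are joined by two dominoes. They can replace the two dominoes along the common side in suitable basic partitions of these blocks.

(ii) Give value $1$ to $T_0$, to the domino on the two remaining board elements, and to every $T'_k$. Give value $2^{-k}$ to $T_k$ for $k\ge1$. In stage $k$, the element $\bar a_k$ is now covered with value $2^{1-k}$, and each of $a_k,c_k$ with value $2^{-k}$. Then add

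- $2^{-k}$ to each of $\{b_k,\bar b_k\}$ and $\{c_k,\bar c_k\}$,
- $2^{-k}$ to each of $\{a_k,\bar b_k\}$ and $\{b_k,\bar c_k\}$,
- $1-2^{1-k}$ to each of the three rungs.

Now every element is covered with value $1$. ∎

We finish the construction by deleting the heavy element $(1,1)$ and its two dominoes. Before the deletion, every block had a partition and hence integer weight. So the total weight is now $q+\varepsilon$ for an integer $q$. As all sets have weight $1$, every fractional partition of the system satisfies
$$\sum_Sx_S=q+\varepsilon. \tag{1}$$
The system can also be covered by $q+1$ sets: take the two remaining dominoes of $Q(1,1)$ and basic partitions of all other blocks.

### 3.2 Branching on the set system

A *decision tree* is a binary tree in which each inner node queries a set $S$. Its two children correspond to the answers $x_S=0$ and $x_S=1$.

**Lemma 6.** *In every decision tree with fewer than $2^h$ leaves, there is a root-to-leaf path whose answers are all satisfied by a fractional partition $x$ of the system. Moreover, $x$ has value $1$ on $h^2$ pairwise disjoint dominoes that are not queried on this path.*

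*Proof.* We walk down the tree and keep the leftover element away from the queries.

*The state.* We maintain a collection of *frozen* blocks, one further block called the *head*, and a family $\mathcal P$ of disjoint sets. Some rows and columns of blocks are *marked*. Two invariants hold between queries.

(a) The family $\mathcal P$ covers exactly the frozen blocks and one heavy board element of the head.

(b) No frozen block lies to the right of the head in its row, or above the head in its column.

At the start, the head is $Q(1,1)$, the family $\mathcal P$ is empty, and nothing is frozen or marked. The deleted element $(1,1)$ counts as covered.

To *advance* the head to the right or upward, we add two dominoes to $\mathcal P$. The first joins the light element on that side of the head to the adjacent heavy element of the next block. The second covers the two remaining elements of the head. We then freeze the head, and the next block becomes the head. This preserves (a).

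To *escape upward* means to advance upward, at least once, until the head is in an unmarked row. Escaping to the right is defined in the same way with columns.

Sets are never removed from $\mathcal P$. So once a set meets a frozen block, its membership in $\mathcal P$ is final.

*Answering a query $S$.* There are three cases.

1. The set $S$ meets a frozen block, or it meets the head and its membership in $\mathcal P$ is the same after both possible advances. We answer according to this membership and keep the state.
2. The set $S$ meets the head, and the two advances give different memberships. Both answers are available. We escape in the direction that matches the chosen answer.
3. The set $S$ meets neither the head nor a frozen block. Both answers are available by Lemma 5(i). We add the corresponding partition to $\mathcal P$, freeze the one or two blocks involved, and mark their rows and columns. Being equal or adjacent, these blocks meet at most one of the two rays in (b). If they meet one, we escape along the other.

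After an upward escape, the column above the head is still free. The new row is unmarked, so it contains no block frozen by the partitions of case 3. All former heads lie below it. Hence (b) holds again, and the same argument applies to an escape to the right.

Call the queries of cases 2 and 3 *free*. The first $h$ free queries mark at most $2h$ rows. Every row entered by the head is marked or ends an escape. So during these queries the row index of the head is at most $1+2h+h<g$, and the same holds for its column index. Thus all moves are possible and the head is never an end block.

At each free query we choose a child whose subtree has at most half of the remaining leaves. We therefore reach a leaf after fewer than $h$ free queries.

*The solution at the leaf.* By (b), we can advance to the right until the head is an end block. Let $x$ consist of $\mathcal P$, the fractional partition of the head from Lemma 5(ii), and basic partitions of all other unfrozen blocks. Every queried set now meets a frozen block, and its value agrees with our answer.

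At most $2g+2h$ blocks are frozen. So at least $g^2-3g-2h\ge h^2$ blocks are neither frozen nor end blocks. Each of them contains an unqueried domino of value $1$. ∎

### 3.3 Realization in the plane

**The drawing.** We draw the incidence graph of elements and sets. The board element $(u,v)$ is placed at $(4u,4v)$. In the chain of $Q(g,v)$, we use coordinates relative to the position of the board element $(2g,2v-1)$.

| Vertices | Positions |
|---|---|
| $\bar a_k,\ b_k,\ \bar c_k,\ f_k$ | $(3k-1,0),\ (3k-1,1),\ (3k-1,2),\ (3k-1,3)$ |
| $a_k,\ \bar b_k,\ c_k$ | $(3k,0),\ (3k,1),\ (3k,2)$ |
| $\bar e_k,\ e_k,\ T'_k$ | $(3k-3,4),\ (3k-2,4),\ (3k-1,4)$ |
| $T_k$ for $0\le k\le K$ | $(3k+1,0)$ |

Every other set is placed midway between its two elements. All edges are axis-parallel segments, except that the edge from $T_k$ to $c_k$ bends at $(3k+1,2)$. No two edges cross. Scale the drawing by $12$. It then runs along the lines of the grid $6\mathbb Z^2$, its vertices and bends are grid nodes, and its edges have length at most $36$.

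**The points.** Consider an edge of length $3\ell$ from a set $S$ to an element $i$. We walk along it in unit steps, except that we cover the stretch from arc length $1$ to $5$ in five steps of length $4/5$. This gives a path of points
$$S=v_0,\ v_1,\ \dots,\ v_{3\ell},\ v_{3\ell+1}=i.$$
Every set has at most three elements, so one axis direction at $S$ is unused. In this direction we add a path $S,S',S''$ of two unit steps. Let $G$ be the union of all these paths.

Adjacent vertices of $G$ are at distance at most $1$. Nonadjacent vertices on a common grid line are at distance at least $8/5$. Every vertex is either a grid node or at distance at least $1$ from all grid nodes. Hence all other pairs are at distance at least $\sqrt2$.

Now fix an integer $W$ with $h^4\le W\le2^h$, put $R=7W$, and scale by $5W$. All coordinates become integers. Adjacent vertices have $d_{ij}\le5W$, and nonadjacent vertices have $d_{ij}\ge R$. We add two more groups of points, at distance more than $R$ from $G$ and from each other:

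- a *pair* of points at distance $R$;
- a *ruler* on a horizontal line, with abscissae $3W$ and, for $0\le j<h^2$, both $j$ and $R-1-jh^2$.

The ruler ensures that
$$\{R-h^4,\dots,R-1\}\subseteq D. \tag{2}$$
Its point with abscissa $3W$, the *middle point*, is within distance $4W$ of the whole ruler. The instance has $O(h^2)$ points and coordinates of size $O(hW)$. Let $\Lambda$ be the number of sets plus the sum of $\ell$ over all edges of the drawing, and put
$$p=q+\Lambda+3.$$

**Transferring solutions.** For values $x_S\in[0,1]$, define $y^x$ as follows. On each path that starts at $S$ and leads to an element, put $x_S$ on $v_0,v_3,\dots,v_{3\ell}$ and $1-x_S$ on $v_2,v_5,\dots,v_{3\ell-1}$. Put $1$ on every $S'$, on both points of the pair, and on the middle point. Put $0$ elsewhere. Then
$$y^x(V)=\sum_Sx_S+\Lambda+3. \tag{3}$$
Every point $i$ that is not an element has $y^x(B(i,5W))\ge1$. Every element $i$ has
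$$y^x(B(i,5W))=\sum_{S\ni i}x_S\qquad\text{and}\qquad y^x(B(i,10W))\ge1. \tag{4}$$
The last inequality holds because $v_{3\ell-1}$ and $v_{3\ell}$ together carry value $1$.

**Lemma 7.** *This instance satisfies $LB^{\#}=OPT=R$.*

*Proof.* Let $x$ be a cover by $q+1$ sets. Then $y^x$ opens $p+1$ facilities and has radius at most $5W$. Closing one point of the pair shows $OPT\le R$.

For the other direction, we assign weights to the points. An element $i$ keeps its weight $w_i$. On a path to $i$, the points $v_1,\dots,v_{3\ell}$ receive the repeating pattern $w_i,\ 1-w_i,\ 0$. Every $S''$, both points of the pair and the middle point receive weight $1$. All other points receive weight $0$.

Every ball $B(j,R-1)$ has weight at most $1$. In $G$ these balls are the closed neighborhoods, and at a set $S$ we use $\sum_{i\in S}w_i=1$. The total weight is $q+\varepsilon+\Lambda+3=p+\varepsilon$. Weak LP duality gives $\tau(R-1)\ge p+\varepsilon$, so $R\le LB^{\#}\le OPT$. ∎

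### 3.4 Counting nodes and cuts

The next lemma shows that a small certificate cannot skip any level near $R$, and that each such level needs its own cuts.

**Lemma 8.** *Consider a $Z$-certificate for this instance with fewer than $2^h$ leaves. For every $t\in Z$ with $6W\le t<R$, it has a node with bound $t$ and at least $h^2$ cuts of level $t$. These cuts are pairwise distinct inequalities, also across different values of $t$.*

*Proof.* Fix $t$. Each coordinate of $y^x$ is $0$, $1$, $x_S$ or $1-x_S$. At each branching on a constant coordinate, keep only the child that agrees with it. At each branching on $z$, keep only the child that admits $z=t$. After contracting the nodes with one child, we have a decision tree with fewer than $2^h$ leaves. Take the path, the fractional partition $x$ and the $h^2$ dominoes from Lemma 6.

The leaf of this path has bound at least $R$. Since $t\in Z$, its LP value exceeds $t$, where infeasible LPs have value $\infty$. Let $\nu$ be the first node of the certificate on this path with value above $t$. All earlier nodes have bound at most $t$, so all cuts at $\nu$ have level at most $t$.

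Let $S$ be one of the $h^2$ dominoes. Obtain $x'$ from $x$ by lowering $x_S$ from $1$ to $1-\varepsilon$, and let $y=y^{x'}$. By (1) and (3) we have $y(V)=p$. Since $S$ was not queried, $(y,t)$ satisfies all branching constraints at $\nu$. So it must violate a cut at $\nu$.

Every customer other than the two elements of $S$ is fully covered within distance $5W$. By Lemma 3, all its cuts at $\nu$ hold. For an element of $S$, we use (4) and $t-1\ge5W$. By Lemma 3, each of its cuts of level at most $t-1$ has right-hand side at most
$$t-1+10W\varepsilon<t.$$
Hence the violated cut has level exactly $t$ and belongs to an element $i$ of $S$. The node that added it has bound $t$.

Since this cut is violated at $z=t$, it has $s>t$. Its constant term is $s$, and its largest coefficient $s-t$ is attained exactly on $B(i,t)$. The only element in this ball is $i$. So the inequality determines $t$ and $i$, which proves distinctness. ∎

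Two choices of $W$ give our lower bounds.

**Theorem 9.** *There is a constant $c>0$ such that, for all sufficiently large $n$, some planar instance with at most $n$ points, coordinates $O(n^{5/2})$ and $LB^{\#}=OPT$ has the following properties. Every $D$-certificate has at least $cn^2$ nodes. Every $D$-certificate with fewer than $2^{c\sqrt n}$ nodes contains at least $cn^3$ distinct cuts.*

*Proof.* Choose $h=\Theta(\sqrt n)$ so that the instance has at most $n$ points, and let $W=h^4$. A certificate with at least $2^h$ leaves has at least $h^4$ nodes. For every other certificate, (2) allows us to apply Lemma 8 to $h^4$ levels. This gives $h^4$ nodes and $h^6$ distinct cuts. ∎

**Theorem 10.** *For all sufficiently large $n$, there is a planar instance with at most $n$ points, coordinates of $O(\sqrt n)$ bits and $LB^{\#}=OPT$ on which every $\mathbb Z$-certificate has $2^{\Omega(\sqrt n)}$ nodes.*

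*Proof.* Choose $h$ as before and let $W=2^h$. Either the certificate has at least $2^h$ leaves, or Lemma 8 gives nodes with $2^h$ different bounds. ∎

Theorem 9 matches Observation 2. Together, Theorem 10 and Observation 2 show that the choice of rounding rule can change the number of LPs by a factor of $2^{\Omega(\sqrt n)}$.

## 4 A matching upper bound

We now show that the exponent $\sqrt n$ in Theorem 10 is best possible. We need the following special case of Theorem 1 in the arXiv version of de Berg et al. (2020).

**Lemma 11 (de Berg et al.).** *The vertices of an intersection graph of $m$ disks in the plane can be partitioned into sets $U_0,U_1,U_2$ with the following properties. No edge joins $U_1$ and $U_2$, and each of them has at most $36m/37$ vertices. The set $U_0$ has a partition into cliques $C$ with $\sum_C\log(|C|+1)=O(\sqrt m)$.*

We branch on such separators until Lemma 4 applies with $\gamma=n^{-O(1)}$. A potential function lets us continue on only one side of each separator.

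**Theorem 12.** *Every planar instance with $n$ points has a $\mathbb Z$-certificate with $2^{O(\sqrt n)}(1+\ln LB^{\#})$ nodes.*

*Proof.* Write $R=LB^{\#}$. Let $\Gamma$ be the intersection graph of the closed disks of radius $R$ around the points. Every ball $B(i,R-1)$ is a clique of $\Gamma$.

*Crowded cliques.* Suppose that $A$ fixes $145$ variables of one clique to $1$. All customers within distance $R-1$ of this clique lie in a square of side $6R$. Split it into $144$ squares of side $R/2$. In any fractional cover of radius $R-1$ that respects $A$, we can close the $145$ facilities and then open one point in each nonempty small square. The result is still a cover, although it need not respect $A$. Hence $\tau_A\ge\tau_\emptyset+1>p+1$.

*The potential.* A *state* $(A,U)$ consists of fixings $A$ with $\tau_A<\infty$ and a set $U$ of unfixed points that has no edge in $\Gamma$ to any other unfixed point. Drop the covering constraints already satisfied by a variable fixed to $1$. The LP defining $\tau_A$ then splits into an LP on $U$ and an independent remainder. Let $\tau_A(U)$ be the value of the LP on $U$, and put
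$$\Phi(A,U)=\tau_A-p+\lceil\tau_A(U)\rceil-\tau_A(U).$$
We start from $(\emptyset,V)$, which has potential $\lceil\tau_\emptyset\rceil-p\ge1$.

*One phase.* If $U\ne\emptyset$, apply Lemma 11 to $\Gamma[U]$. Branch on all variables of $U_0$, clique by clique, and stop on a branch as soon as a clique has $145$ ones. The number of outcomes is at most
$$\prod_C(|C|+1)^{145}=2^{O(\sqrt{|U|})}.$$
We also stop at every outcome $A'$ with $\tau_{A'}=\infty$.

For any other outcome $A'$, both $(A',U_1)$ and $(A',U_2)$ are states. Let $k$ be the number of ones in $U_0$, let $\tau_j=\tau_{A'}(U_j)$, and let $\sigma=\tau_A-\tau_A(U)$. Then
$$\tau_{A'}=\sigma+k+\tau_1+\tau_2\qquad\text{and}\qquad k+\tau_1+\tau_2\ge\tau_A(U).$$
Using $\tau_{A'}>p$, we obtain
$$\begin{aligned}\Phi(A',U_1)+\Phi(A',U_2)&=(\tau_{A'}-p)+\bigl(\sigma+k+\lceil\tau_1\rceil+\lceil\tau_2\rceil-p\bigr)\\&\ge\sigma+\lceil\tau_A(U)\rceil-p\ =\ \Phi(A,U).\end{aligned}$$
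We continue with the state of larger potential, so the potential is at worst halved.

*The leaves.* After $O(\log n)$ phases we have $U=\emptyset$, and then $\tau_A-p=\Phi(A,\emptyset)\ge n^{-O(1)}$. On the branches stopped earlier, we have $\tau_A\ge p+1$. By Lemma 4, each branch can be finished with $n^{O(1)}(1+\ln R)$ lifting rounds. The sizes $|U|$ decrease geometrically, so the total number of branches is $2^{O(\sqrt n)}$. ∎

## 5 Lifting without branching for two centers

The instances of Section 3 have $p=\Theta(n)$. We now show that the lifting loop alone is slow already for $p=2$. Here the small excess comes from the difference of two ratios of Fibonacci numbers.

### 5.1 The instance

Let $F_0=0,\ F_1=1,\dots$ be the Fibonacci numbers. Fix an odd $k\ge3$ and put
$$v=\frac{F_{k-1}}{F_{k+1}},\qquad u=\frac{F_k}{F_{k+2}},\qquad \theta=u-v=\frac1{F_{k+1}F_{k+2}}.$$
The last equation follows from Cassini's identity. Note that $0<v<u<1/2$.

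Let $\kappa_i=1$ if $i=1$ or $i$ is even, and $\kappa_i=0$ otherwise. Let $M^{(m)}$ be the symmetric $m\times m$ matrix with diagonal entries $1-\kappa_i$ and off-diagonal entries $\kappa_{\max\{i,j\}}$. Put $M_1=M^{(k)}$ and $M_2=M^{(k+1)}$, and let $M_3$ be the $2\times2$ identity matrix.

**Lemma 13.** *There are probability vectors $\pi_1,\pi_2,\pi_3$ with $M_1\pi_1=v\mathbf 1$, $M_2\pi_2=(1-u)\mathbf 1$ and $M_3\pi_3=\frac12\mathbf 1$.*

*Proof.* Say that $x\ge0$ has type $(a,b)$ if $M^{(m)}x=a\mathbf 1$ and its entries sum to $a+b$. For $m=1$, the vector $(1)$ has type $(0,1)$. If $\kappa_{m+1}=1$, appending the entry $b$ gives type $(a+b,b)$. If $\kappa_{m+1}=0$, appending the entry $a$ gives type $(a,a+b)$.

By induction we obtain type $(F_{m-1},F_m)$ for odd $m$ and type $(F_m,F_{m-1})$ for even $m$. Normalizing gives $\pi_1$ and $\pi_2$. Finally, take $\pi_3=(\frac12,\frac12)$. ∎

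Define
$$N=100\cdot16^{k+1},\qquad \mu=5\Bigl\lfloor\frac1{10\theta}\Bigr\rfloor,\qquad r=\mu(N^2-1),\qquad R=\mu(N^2+1).$$
Then $\mu\ge5$ and $\theta(R-r)\le1$. Call two points *near* if $d_{ij}\le r$ and *far* if $d_{ij}\ge R$. The index $l\in\{1,2,3\}$ is read cyclically.

**Lemma 14.** *Let $m\ge0$ be an integer with $m^2\le2\mu$. There is a planar point set with coordinates of $O(k)$ bits that consists of outer groups $P_1,P_2,P_3$, inner groups $Q_1,Q_2,Q_3$ and $2m$ ruler points, with the following properties.*

1. *The points of $P_l$ and $Q_l$ index the rows and columns of $M_l$. An entry $1$ corresponds to a near pair, and an entry $0$ to a far pair. For $l=3$, the far pairs have distance exactly $R$.*
2. *Every point of $P_l$ is near to all of $Q_{l+1}$, and far from all of $Q_{l+2}$, $P_{l+1}$ and $P_{l+2}$.*
3. *All inner points and ruler points are near to all inner points. Each ruler point is far from all points of two of the outer groups.*
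4. *All integers $t$ with $R-m^2\le t<R$ are distances.*

*Proof.* Let $L=\mu N^2/10$. We use the following anchors and unit vectors, where $\mathbf b_l=\mathbf a_l+10\mathbf e_l$.

| $l$ | $\mathbf a_l$ | $\mathbf e_l$ | $\mathbf b_l$ |
|---|---|---|---|
| 1 | $(0,0)$ | $(1,0)$ | $(10,0)$ |
| 2 | $(3,1)$ | $(0,1)$ | $(3,11)$ |
| 3 | $(-1,3)$ | $(-3/5,-4/5)$ | $(-7,-5)$ |

Let $\mathbf e_l^\perp$ be $\mathbf e_l$ rotated by a right angle. The $i$-th point of $P_l$ and the $j$-th point of $Q_l$ are
$$L\mathbf b_l+\mu(\alpha_i\mathbf e_l+N\xi_i\mathbf e_l^\perp)\qquad\text{and}\qquad L\mathbf a_l+\mu(-\beta_j\mathbf e_l+N\eta_j\mathbf e_l^\perp),$$
with integers $\alpha_i,\beta_j,\xi_i,\eta_j$ chosen below. These points are integral because $5$ divides $\mu$. Their squared Euclidean distance is
$$\mu^2\bigl(N^4+2N^2E_{ij}+(\alpha_i+\beta_j)^2\bigr),\qquad E_{ij}=\alpha_i+\beta_j+\tfrac12(\xi_i-\eta_j)^2. \tag{5}$$

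For $l=3$, take $\alpha_i=-1$, $\beta_j=0$ and $\xi=\eta=(0,2)$. Then (5) equals $r^2$ for $i=j$ and $R^2$ for $i\ne j$.

For $l=1,2$, let $\sigma_i=1-2\kappa_i$ and take
$$\xi_i=3\sigma_i4^i,\qquad \eta_j=4^j,\qquad \alpha_i=(\sigma_i-\tfrac92)16^i,\qquad \beta_j=(\sigma_j-\tfrac12)16^j.$$
This gives $E_{ij}=\sigma_i16^i+\sigma_j16^j-3\sigma_i4^{i+j}$, and in particular $E_{ii}=-\sigma_i16^i$. For $i\ne j$, the number $E_{ij}$ has sign $\sigma_{\max\{i,j\}}$ and absolute value at least $(1-\frac1{16}-\frac34)16^{\max\{i,j\}}$. So $E_{ij}\le-16$ at the entries $1$ of $M_l$, and $E_{ij}\ge16$ at the entries $0$. Since $|\alpha_i+\beta_j|\le N/10$, property 1 follows from (5).

Let $\mathbf c_1=(6,-1)$ and $\mathbf c_2=(-4,-1)$ be two more anchors. The ruler points are $L\mathbf c_2+(j,0)$ and $L\mathbf c_2+(R-1-jm,0)$ for $0\le j<m$. They give property 4. Points of the first kind have anchor $\mathbf c_2$, and points of the second kind have anchor $\mathbf c_1$.

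We have $|\alpha_i|,|\beta_j|\le N/10$ and $|\xi_i|,|\eta_j|\le N/100$. Hence every point lies within distance $L/5$ of $L$ times its anchor. The pairs of anchors that must be near in properties 2 and 3 have squared distance at most $80$. Those that must be far have squared distance at least $130$. Here we pair $\mathbf c_1$ with $\mathbf b_2,\mathbf b_3$ and $\mathbf c_2$ with $\mathbf b_1,\mathbf b_2$. The corresponding Euclidean distances between points are thus below $9.4L\le r$ and above $10.6L\ge R$, respectively. ∎

The instance has $4k+6+2m$ points.

### 5.2 The number of rounds

**Theorem 15.** *Let $\varphi=(1+\sqrt5)/2$. For all sufficiently large $n$, each of the following holds for some planar instance with at most $n$ points, $p=2$ and $LB^{\#}=OPT$.*

*(i) The coordinates have $O(n)$ bits, and every $\mathbb Z$-certificate without branching has $\Omega(\varphi^{n/2})$ nodes. Here $\sqrt\varphi>1.27$.*

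*(ii) The coordinates have $O(\log n)$ bits, and every $D$-certificate without branching has $\Omega(n^2)$ nodes.*

*Proof.* Take the points of Lemma 14 and $p=2$. Opening one point of $Q_2$ and one of $Q_3$ shows $OPT\le R$.

Suppose that there is a fractional cover of radius $R-1$ and value at most $2$. We keep only the covering constraints of the outer points and drop the upper bounds on the variables. A point that is not inner serves at most one group $P_l$, so we may move its value to $Q_{l+1}$. We may also increase the total to $2$.

Let $Y_l$ be the resulting total on $Q_l$. Average the constraints of $P_l$ with the weights $\pi_l$. Since $M_l$ is symmetric, this gives
$$vY_1+Y_2\ge1,\qquad (1-u)Y_2+Y_3\ge1,\qquad \tfrac12Y_3+Y_1\ge1. \tag{6}$$
Substitute $Y_3=2-Y_1-Y_2$. The third inequality becomes $Y_1\ge Y_2$, and the first two imply $(1-v)Y_1\le(1-u)Y_2$. Since $v<u$, we get $Y_1=Y_2=0$, which contradicts the first inequality. So $LB^{\#}=OPT=R$.

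Now put
$$Y_1=\frac{1-u}{1-uv},\qquad Y_2=\frac{1-v}{1-uv},\qquad Y_3=2-Y_1-Y_2=1-(1-u)Y_2.$$
These values lie in $[0,1]$. Let $y$ equal $Y_l\pi_l$ on $Q_l$ and $0$ elsewhere. The first two inequalities of (6) hold with equality, and the left-hand side of the third is
$$1-\frac{\theta}{2(1-uv)}\ \ge\ 1-\theta.$$
So every customer outside $P_3$ is fully covered within distance $r$. A customer in $P_3$ has coverage at least $1-\theta$ within distance $r$, and at least $Y_1+Y_3\ge1$ within distance $R$.

Let $r\le t\le R$. By Lemma 3, every cut of level at most $t$ has right-hand side at most $t+\theta(R-t)\le t+1$ at $y$. Hence, without branching, the child of a node with bound at most $t$ has LP value at most $t+1$.

For (i), let $m=0$ and let $k$ be the largest odd number with $4k+6\le n$. After $j\le R-r$ rounds, the bound is at most $r+j$. So at least $R-r=2\mu=\Theta(\varphi^{2k})=\Theta(\varphi^{n/2})$ rounds are needed.

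For (ii), let $m=\lfloor n/4\rfloor$ and let $k\ge3$ be the smallest odd number with $2\mu\ge m^2$. Then $k=O(\log n)$, so there are at most $n$ points. By property 4 of Lemma 14, the bound after $j<m^2$ rounds is at most $R-m^2+j$. So at least $m^2$ rounds are needed. ∎

Part (i) fails for $p=1$. For coordinates of $O(n)$ bits, its exponent is optimal up to a factor $O(\log n)$.

**Observation 16.** *Every instance has a $\mathbb Z$-certificate without branching that has at most $2+n^{n/2+1}\ln LB^{\#}$ nodes. For $p=1$, there is one with at most $2+n^2\ln LB^{\#}$ nodes.*

*Proof.* By Cramer's rule and Hadamard's inequality, $\tau_\emptyset$ is a rational number with denominator at most $n^{n/2}$. So Lemma 4 applies at the root with $\gamma=n^{-n/2}$.

For $p=1$, no point covers all customers within distance $LB^{\#}-1$. Summing the covering constraints gives $\tau_\emptyset\ge n/(n-1)$, so we may take $\gamma=1/n$. ∎

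## 6 Conclusions

Lifting reaches the same bound as a binary search over $O(\log n)$ set cover LPs, but it can take far longer, even on planar instances where this bound is exact. With rounding to the next distance, no separation rule or variable branching rule improves the quadratic worst case. With rounding to the next integer, the worst case over planar instances with coordinates of $O(\sqrt n)$ bits is $2^{\Theta(\sqrt n)}$ LPs.

These are worst-case results, and they do not conflict with the good performance reported on benchmark instances. Superpolynomial behavior requires large coordinates, because each round can raise the bound by at least one. For instances with very precise distances, our results suggest rounding to the next occurring distance or computing $LB^{\#}$ by binary search first.

Two questions remain open. For integer rounding without branching, the worst case over planar instances with coordinates of $O(n)$ bits lies between $2^{\Omega(n)}$ and $2^{O(n\log n)}$ rounds. We also do not know whether similar lower bounds hold when (L-OPT) is combined with general-purpose cutting planes.
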